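# Lipschitz Entropy and Informative Tails in Adversarial Classification with Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to approach the adversarial Bayes risk under Euclidean attacks of radius $\varepsilon$. Labels are arbitrary, and the input law is at most $K$ times a known log-concave measure $Q$, with $K$ fixed. For small excess risk $\delta$, the answer is the $L^1(Q)$ entropy of bounded Lipschitz functions at scale $\varepsilon\sqrt\delta$, up to constants in the scale and factors polynomial in $1/\delta$. The upper bound holds for every $Q$. The lower bound holds for each $Q$ with one direction sufficiently wider than the attack, provided $K\ge64$ or $Q$ is Gaussian. No constant depends on dimension. For Gaussian $Q$, the entropy is governed by a lattice-point count in the covariance ellipsoid. Deleting a Gaussian tail of variance $\tau^2$ costs $O(\tau^2/\varepsilon^2)$ in robust error, however the labels depend on it. With a sufficiently wide principal block, this is the accuracy threshold below which tail dimension affects sample complexity. The results are information-theoretic.

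**Keywords:** Adversarial classification, informative tails, sample complexity, metric entropy, optimal transport

## 1 Introduction

High-dimensional inputs often have a few directions of large variance and a long tail of small ones. Wang, Wang and Chen [18] show that a Euclidean attack discourages a linear classifier from using such a tail, and they bound excess ramp risk by principal dimension and tail energy. Their tail is pure noise. Informative tails, classification error and minimax lower bounds lie outside that analysis. Behind all three is one question: which property of the input distribution determines the cost of robust learning?

We answer it for log-concave inputs, arbitrary labels and competition against all classifiers at the same radius. Let $n_K(\delta)$ be the sample complexity of excess robust error $\delta$ over input laws bounded by $KQ$. Let $H(s)$ be the $L^1(Q)$ metric entropy of the 1-Lipschitz functions with values in $[0,\varepsilon]$. Theorems 2 and 3 give, with universal constants and for small $\delta$,

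$$c\,\delta^{6}H\big(C\varepsilon\sqrt\delta\big)\ \le\ n_K(\delta)\ \le\ C(K/\delta)^{48}\Big(1+H\big(c\varepsilon\sqrt{\delta/K}\big)\Big).\tag{1}$$

The lower bound requires $Q$ to be sufficiently wider than the attack in some direction, and either $K\ge64$ or Gaussian $Q$. Both bounds concern the given $Q$, rather than the worst measure in its dimension.

The square root reflects Pythagoras' theorem. An attacker who spends $\varepsilon\sqrt\delta$ moving along a decision boundary keeps $\varepsilon\sqrt{1-\delta}$ for crossing it. Finer detail should therefore be worth only about $\delta$. A general classifier has no fixed tangent directions, however, and $Q$ has no product structure. Optimal transport supplies a substitute for both.

For Gaussian inputs, (1) becomes a formula in the covariance spectrum. It yields a threshold at $\delta\asymp\tau^2/\varepsilon^2$ for a flat tail, and dimension-free rates for power-law spectra. If the covariance is unknown, the additional cost is polynomial in total energy.

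*Related Work.* Robust sample complexity in Gaussian label models is studied in [6,16], and optimal rates for classes of finite VC dimension in [9]. Zhang et al. [19] obtain minimax rates under Hölder and margin conditions in fixed dimension, with the ordinary Bayes risk as benchmark. Jog [10] bounds the Gaussian surface area of parallel sets and derives learning consequences. Closest to our setting, Lange et al. [11] give algorithms for standard Gaussian inputs with arbitrary labels. They compete in ordinary error with classifiers of bounded boundary profile and preserve boundary volume up to a constant factor. This does not give vanishing excess robust risk at a fixed radius. Features independent of the signal and label can be deleted at no cost [13]; our tail may influence the label.

We use the transport description of robust risk [4,14]. Concentration of measure is a familiar source of attacks [7]. Our tools include density bounds from entropy convexity [15], an energy increment as in weak regularity [8], and a classical estimate for transport rays [5]. Learning from covers goes back to [3], and random covers appear in [2].

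Our contribution is the characterization (1) for individual log-concave measures, together with its spectral consequences. We do not provide an efficient algorithm or optimize the powers of $\delta$.

## 2 Model and Matching Duality

Norms of vectors are Euclidean, and $D=2\varepsilon$. The letters $c,C$ denote positive constants, universal unless stated otherwise.

**Assumption 1.** *The probability measure $Q$ on $\mathbb R^d$ has a log-concave density, $K\ge1$, and the law $P$ of $(X,Y)\in\mathbb R^d\times\{-1,1\}$ satisfies $P_X\le KQ$.*

**Assumption 2.** *Two sets of $Q$-measure at least $1/4$ lie at distance at least $12\varepsilon$.*

Assumption 1 is in force throughout. It includes every relabeling of the mixture in [18], whose principal block is $\mathcal N(Y\mu,\Lambda)$. Indeed, maximizing the density ratio permits $Q=\mathcal N(0,\operatorname{diag}(\Lambda+\mu\mu^\top,\tau^2I_k))$ and $K=\sqrt{e(1+\mu^\top\Lambda^{-1}\mu)}$.

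Assumption 2 is a witness that nontrivial robust classification is possible. Only the lower bound uses it. It holds if some direction has standard deviation at least $24\varepsilon$, because a log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$.

For a Borel classifier $f$, put

$$R(f)=P\big(f(x')\ne Y\text{ for some }x'\text{ with }\|x'-X\|\le\varepsilon\big),\qquad R^*=\inf_fR(f).$$

Let $n_K(\delta)$ be the least $n\ge1$ for which some randomized learner, given $Q,K,\varepsilon,\delta$ and $n$ independent samples, achieves $\mathbb ER(\hat f)\le R^*+\delta$ for every such $P$.

Let $\mathcal L$ be the class of 1-Lipschitz maps $\mathbb R^d\to[0,\varepsilon]$. Define $H(s)$ as the logarithm of the least size of an $s$-net of $\mathcal L$ in $L^1(Q)$, with centers in $\mathcal L$. It is finite by tightness and the Arzelà–Ascoli theorem.

Call compact sets $(A,B)$ *$L$-separated* if $\|x-y\|>L$ for all $x\in A$ and $y\in B$. Then

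$$R^*=\inf_{(A,B)\ D\text{-separated}}\ \big[P(Y=1,X\notin A)+P(Y=-1,X\notin B)\big].\tag{2}$$

Predicting $1$ exactly within distance $\varepsilon$ of $A$ has risk at most the bracket. Conversely, points on which a classifier robustly predicts opposite labels are more than $D$ apart. These two sets are universally measurable, so inner regularity applies.

For a measure $\pi$ on pairs, write $|\pi|$ for its mass and $\pi_t$ for its image under $(x,y)\mapsto x_t=(1-t)x+ty$. Given Borel $a,b:\mathbb R^d\to[0,1]$, an *$L$-matching* is a measure on $\{\|x-y\|\le L\}$ with $\pi_0\le aQ$ and $\pi_1\le bQ$. Strassen's theorem [17, Theorem 1.27], with unequal masses padded by an isolated point, gives

$$\kappa_L(a,b):=\max_{L\text{-matchings}}|\pi|=\inf_{(A,B)\ L\text{-separated}}\Big[\int_{A^c}a\,dQ+\int_{B^c}b\,dQ\Big].\tag{3}$$

**Lemma 1 (Bounded Compression).** *Let $\pi_0\le\alpha Q$ and $\pi_1\le\beta Q$ have equal mass, where $\alpha,\beta>0$ are constants. For $1\le p<\infty$, some coupling minimizing $\int\|x-y\|^p\,d\pi$ satisfies*

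$$\pi_t\le\alpha^{1-t}\beta^tQ\qquad(0\le t\le1).\tag{4}$$

*If there is a coupling supported on $\{\|x-y\|\le L\}$, there is one that also satisfies (4).*

*Proof.* For $1<p<\infty$, absolutely continuous probability measures with finite $p$th moments have a unique optimal coupling. Relative entropy with respect to a log-concave measure is convex along its interpolation [1, Sections 6.2 and 9.4]. All moments are finite here.

Restrict the optimal coupling to $\{x_t\in E\}$, and suppose the restriction has mass $m>0$. After normalization it is optimal for its own marginals. Entropy convexity gives

$$-\log Q(E)\le(1-t)\log(\alpha/m)+t\log(\beta/m),$$

which is (4).

This bound passes to weak limits. A limit as $p\downarrow1$ is optimal for $p=1$ by lower semicontinuity. Under the last hypothesis, the optimal couplings give a fraction at most $(L/L_1)^p$ of their mass to $\{\|x-y\|>L_1\}$, for each $L_1>L$. A limit as $p\to\infty$ therefore has the required support. $\square$

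We call the last operation *recoupling*. It preserves both marginals.

**Lemma 2 (Slab Bound).** *Let $0\le L'<L$. Suppose $\pi$ is concentrated on pairs in $A\times B$ with $\|x-y\|\le L$, where $\operatorname{dist}(A,B)\ge L'$. If $\pi_t\le\alpha Q$ for all $t$ in an interval $I\subset[0,1]$, then*

$$\int_I\pi_t\,dt\le\alpha(1-L'/L)\,Q.$$

*Consequently, $\kappa_L(a,b)\le\kappa_{L'}(a,b)+1-L'/L$.*

*Proof.* The function $F=\operatorname{dist}(\cdot,A)$ satisfies $L'-(1-t)L\le F(x_t)\le tL$. Thus $\pi_t$ is concentrated on a slab. Each point belongs to these slabs for a set of times of length at most $1-L'/L$. Integrate in $t$.

For the consequence, restrict a maximum $L$-matching to $A\times B$, where $(A,B)$ nearly attains $\kappa_{L'}$ in (3). The discarded mass is at most the bracket in (3). Recouple the remainder and apply the first claim with $\alpha=1$ and $I=[0,1]$. $\square$

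*Trimming.* Suppose all distances between Borel sets $A$ and $B$ exceed $L'$, where $L'<D$. Then $\kappa_{L'}(1_A,1_B)=0$. Hence some $D$-separated pair $(A',B')$ satisfies

$$Q(A\setminus A')+Q(B\setminus B')\le2(1-L'/D).\tag{5}$$

We call the left side the *deficit* of $(A',B')$ for $(A,B)$. Deficits obey the triangle inequality. Replacing a pair increases the bracket in (2) by at most $K$ times the deficit.

## 3 Tight Matchings and Tail Deletion

We first decompose a matching according to how much of the attack budget it leaves unused. Within each part, matched points are nearly closest pairs.

**Lemma 3 (Tight Matchings).** *Let $0<\delta<1$, and let $\Theta$ consist of the powers of $9/8$ in $[1,1/\delta)$. For any $a,b$ there are measures $\pi^\theta$, $\theta\in\Theta$, with*

$$\kappa_D(a,b)\le C\delta+\sum_{\theta\in\Theta}|\pi^\theta|.\tag{6}$$

*Each $\pi=\pi^\theta$ has the following properties.*

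1. *$\pi_0,\pi_1\le Q$ and $\int_0^1\pi_t\,dt\le2\theta\delta\,Q$.*
2. *$a(x)\ge\theta^{-4}$ and $b(y)\ge\theta^{-4}$ for $\pi$-almost every $(x,y)$.*
3. *For $(x,y),(x',y')\in\operatorname{supp}\pi$,*
$$\|x-y\|^2\le(1-\theta\delta)D^2,\qquad\|x'-y\|^2\ge\big(1-\tfrac98\theta\delta\big)D^2.$$

*Proof.* Put $L_\theta=D\sqrt{(1-\theta\delta)_+}$ and $\theta'=9\theta/8$. Let $k_\theta=\kappa_{L_\theta}(a,b)$ for $\theta\in\Theta$, and $k_\theta=0$ otherwise. Lemma 2 gives $\kappa_D\le k_1+\delta$. Also,

$$1-L_{\theta'}/L_\theta\le\tfrac98\theta\delta\qquad(\theta\in\Theta).$$

For $\theta\delta<8/9$, bound the left side by $1-L_{\theta'}^2/L_\theta^2$. Otherwise the right side is at least one.

Restrict a maximum $L_\theta$-matching to $A\times B$, where $(A,B)$ attains $k_{\theta'}$ in (3) within $\delta/\theta$. For the largest $\theta$, use $A=B=\mathbb R^d$. The restriction has mass at least $k_\theta-k_{\theta'}-\delta/\theta$.

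Its part with $a(x)<\theta^{-4}$ has first marginal at most $\theta^{-4}Q$. After recoupling, that part has interpolants at most $\theta^{-2}Q$ for $t\le1/2$. Lemma 2 bounds its mass by $9\delta/(4\theta)$. The part with $b(y)<\theta^{-4}$ obeys the same bound, using $t\ge1/2$.

Discard both parts and recouple the rest to obtain $\pi^\theta$. It is still concentrated on $A\times B$, so the three properties follow from the construction and Lemma 2. Summing over $\theta$ proves (6). $\square$

**Theorem 1 (Deletion of an Informative Tail).** *Let $Q=Q'\otimes\mathcal N(0,\Sigma')$, where $Q'$ is log-concave on $\mathbb R^r$, $r\ge1$, and $0\prec\Sigma'\preceq\tau^2I_k$. Under Assumption 1, the infimum of $R$ over classifiers of the first $r$ coordinates is at most $R^*+CK\tau^2/\varepsilon^2$.*

*Proof.* Put $\delta=8\tau^2/\varepsilon^2$; we may assume $\delta<1$. Take a $D$-separated pair $(A,B)$. Let $a(z),b(z)$ be the Gaussian measures of its sections above $z\in\mathbb R^r$.

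If $\|z-z'\|^2\le(1-\theta\delta)D^2$, the sections $A_z$ and $B_{z'}$ are at least $D\sqrt{\theta\delta}$ apart. For two sets at distance $h$, the product of their standard Gaussian measures is at most $e^{-h^2/4}$ [12]. Hence

$$a(z)b(z')\le e^{-8\theta}<\theta^{-8}.$$

Apply Lemma 3 to $Q'$. Properties 2 and 3 force every $\pi^\theta$ to vanish, so $\kappa_D(a,b)\le C\delta$. By (3), there is a $D$-separated pair in $\mathbb R^r$ whose cylinders have deficit at most $C\delta$ for $(A,B)$. Now use (2). $\square$

Neither $k$ nor the tail energy appears in this bound. Section 6 shows that its order in $\tau/\varepsilon$ is optimal.

## 4 Short Messages and an Upper Bound

For general $Q$ there is no tail to delete. We instead describe a separated pair by a short message and discard everything the message omits.

A *prior* is a random element $\omega$ with finitely many values. A *message of length $m$* is a function of $\omega$ with at most $e^m$ values. Let $\xi=\xi_\omega$ be a $[0,1]$-valued function on a fixed probability space, and define

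$$\iota_m(\xi)=\max_{M\text{ of length }m}\mathbb E\,\big\|\mathbb E[\xi\mid M]-\mathbb E\xi\big\|_1.$$

Write $\iota_m(\xi\mid M_0)$ for this quantity under the prior conditioned on $M_0$. We call the level sets of $M_0$ *cells*.

**Lemma 4 (Stabilization).** *For $m\ge0$ and $\zeta>0$, some message $M_0$ of length $m/\zeta^2$ satisfies $\mathbb E\,\iota_m(\xi\mid M_0)\le\zeta$.*

*Proof.* Start with a constant message. While the inequality fails, append a maximizing message in each cell. Each step adds at most $m$ to the length. By Cauchy–Schwarz and orthogonality, it increases $\mathbb E\|\mathbb E[\xi\mid M_0]\|_2^2$ by more than $\zeta^2$. This quantity lies in $[0,1]$. $\square$

An $L^1$ net gives little direct control on rare sets. Log-concavity lets us expand such sets at a logarithmic cost in the Lipschitz constant.

**Lemma 5 (Spreading).** *If $Q(E)\ge\eta>0$ and $0<t\le1$, there are a probability measure $\nu\le\eta^{-t}Q$ and a $(1/t)$-Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^d$ sending $\nu$ to $Q_E=Q(\cdot\mid E)$.*

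*Proof.* Couple $Q$ and $Q_E$ by Lemma 1 with $p=2$, and let $\nu=\pi_t$. The support of a quadratic optimal coupling is monotone, so

$$\langle x_t-x_t',y-y'\rangle\ge t\|y-y'\|^2.$$

Thus $x_t\mapsto y$ is well defined and $(1/t)$-Lipschitz. Extend it by Kirszbraun's theorem. $\square$

**Lemma 6 (Small Error Probability).** *There is a universal $C_0$ with the following property. Let $0<\eta\le1/2$ and $C_0s\log^2(1/\eta)\le\rho\le\varepsilon$. For any prior on 1-Lipschitz functions $u:\mathbb R^d\to[0,\rho]$, there are a message $M$ of length $100\eta^{-6}H(s)$ and sets $G_M$ such that*

$$\mathbb E\big[Q(\{u=0\}\setminus G_M)+Q(\{u=\rho\}\cap G_M)\big]\le3\eta.$$

*Proof.* Let $\xi(x,l)=1\{u(x)>l\}$, with $x\sim Q$ and $l$ uniform on $[0,\rho]$. Obtain $M$ from Lemma 4 with $m=H(s)$ and $\zeta=\eta^3/10$.

Work in one cell, and write $\iota$ for its value of $\iota_m$. Put

$$p_0(x)=\mathbb P(u(x)=0),\qquad p_1(x)=\mathbb P(u(x)=\rho),\qquad E=\{\min(p_0,p_1)\ge\eta\}.$$

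The set $G_M=\{p_0>p_1\}$ has conditional error $\int\min(p_0,p_1)\,dQ\le\eta+Q(E)$. We show that $Q(E)\ge\eta$ implies $\iota\ge\eta^2/10$. Such cells then have probability at most $\eta$, which proves the lemma.

Suppose $Q(E)\ge\eta$. Apply Lemma 5 with $t=1/\log(e/\eta)$, so that $\nu\le eQ$. For every 1-Lipschitz $w$ with values in $[0,\rho]$, the function $t\,w\circ\Psi$ belongs to $\mathcal L$. Group these functions by an $s$-net and choose one representative per group. This gives a map $w\mapsto g(w)$ with at most $e^m$ values and

$$\|w-g(w)\|_{L^1(Q_E)}\le s':=2es\log(e/\eta).$$

Let $w$ be the maximum, or the minimum, of independent copies $u_1,\dots,u_J$. Put $g=g(w)$ and write

$$|w-g|=\int_0^\rho\big|1\{w>l\}-1\{g>l\}\big|\,dl.$$

Replace the copies in $w$ by fresh ones, one at a time, while keeping $g$ fixed. At step $i$, condition on everything except $u_i$ and its replacement. The integrand is affine in $\xi_i$, with slope in $[-1,1]$ and coefficients that depend on $u_i$ only through the message $g$. Since $Q_E\le Q/\eta$, the expected $L^1(Q_E)$ distance changes by at most $\rho\iota/\eta$. Hence an independent copy $w'$ of $w$ satisfies

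$$\mathbb E\|w-w'\|_{L^1(Q_E)}\le2s'+J\rho\iota/\eta.$$

Define $\Delta_J=\mathbb E\int(\max_{i\le J}u_i-\min_{i\le J}u_i)\,dQ_E$. The maximum and minimum of $w,w'$ equal $(w+w'\pm|w-w'|)/2$. Therefore

$$\Delta_1=0,\qquad\Delta_{2J}\le\Delta_J+2s'+J\rho\iota/\eta.$$

Take a power of two $J\in[2/\eta,4/\eta)$. At each point of $E$, both values $0$ and $\rho$ occur among the $J$ copies with probability at least $1-2e^{-2}>0.7$. Thus

$$0.7\rho\le\Delta_J\le2s'\log_2(4/\eta)+4\rho\iota/\eta^2.$$

For large $C_0$, the first term on the right is at most $0.3\rho$. So $\iota\ge\eta^2/10$. $\square$

**Proposition 1 (One-Sided Compression).** *Let $0<\delta\le1/2$ and $s=c\varepsilon\sqrt\delta$. For every prior on $D$-separated pairs $(A,B)$, a message of length $C\delta^{-46}H(s)$ determines a $D$-separated pair with expected deficit at most $C\delta$.*

*Proof.* View $\xi=(1_A,1_B)$ as a function on two copies of $(\mathbb R^d,Q)$, each of weight $1/2$. Apply Lemma 4 with $m=6400\,\delta^{-36}H(s)$ and $\zeta=\delta^5$. The resulting message has the stated length.

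In one cell, let $a=\mathbb E1_A$, $b=\mathbb E1_B$ and $\iota=\iota_m(\xi)$. By (3), the infimum of the conditional expected deficit is $\kappa_D(a,b)$. It therefore suffices to prove

$$\kappa_D(a,b)\le C\delta+C\delta^{-4}\iota.\tag{7}$$

Fix $\pi=\pi^\theta$ from Lemma 3. Put $L^2=(1-\theta\delta)D^2$ and $\rho=D\sqrt{\theta\delta/18}\le\varepsilon$. Consider $(x,y),(x',y')\in\operatorname{supp}\pi$ with $x\in A$ and $y'\in B$, and take $t,t'\in[1/3,2/3]$.

For coefficients summing to zero, $\|\sum_ic_iz_i\|^2=-\sum_{i<j}c_ic_j\|z_i-z_j\|^2$. Apply this to $x_t-x'_{t'}$ and drop the nonnegative terms in $\|x-x'\|^2$ and $\|y-y'\|^2$. Property 3 and $\|x-y'\|>D$ give

$$\begin{aligned}\|x_t-x'_{t'}\|^2&\ge(1-t)t'\big(\|x-y'\|^2-L^2\big)+t(1-t')\big(\|x'-y\|^2-L^2\big)+(t-t')^2L^2\\&\ge\Big(\frac19-\frac49\cdot\frac18\Big)\theta\delta D^2=\rho^2.\end{aligned}\tag{8}$$

Let $u$ be the distance, capped at $\rho$, to the union of the middle thirds of those segments of $\operatorname{supp}\pi$ that start in $A$. Set $u\equiv\rho$ if there are none. By (8), $u=\rho$ on the middle third of every segment that ends in $B$.

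Apply Lemma 6 to $u$ with $\eta=\theta^{-6}/2$. Its hypothesis holds for a small universal $c$, because $\log^2(2\theta^6)/\sqrt\theta$ is bounded. It provides a message $M$ of length $m$ and sets $G_M$.

Let $\chi_M(x,y)$ be the fraction of $t\in[1/3,2/3]$ with $x_t\in G_M$. Property 1 gives $3\int_{1/3}^{2/3}\pi_t\,dt\le6\theta\delta Q$, so

$$\mathbb E\int\big[1_A(x)(1-\chi_M)+1_B(y)\chi_M\big]\,d\pi\le18\theta\delta\eta.$$

Conditioning on $M$ replaces $1_A,1_B$ by their conditional means. Replacing these by $a,b$ costs at most $2\iota$, since $\pi_0,\pi_1\le Q$. By property 2, the left side is thus at least $\theta^{-4}|\pi|-2\iota$. Hence

$$|\pi^\theta|\le9\delta/\theta+2\theta^4\iota.$$

Summing in (6) proves (7). $\square$

**Theorem 2 (Entropy Upper Bound).** *Under Assumption 1, for $0<\delta\le1/2$,*

$$n_K(\delta)\le C(K/\delta)^{48}\Big(1+H\big(c\varepsilon\sqrt{\delta/K}\big)\Big).$$

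*Proof.* We reach excess risk $CK\delta$ and then rescale $\delta$.

Divide a cube of $Q$-measure at least $1-\delta$ into closed cells of diameter at most $\delta D/4$. Replace each set of a $D$-separated pair by the union of the cells meeting it, and trim using (5). We obtain a finite family $\mathcal F$ of $D$-separated pairs. For every $D$-separated pair, it has a member of deficit at most $2\delta$.

Let $m_0$ be the message length in Proposition 1. For every prior on $\mathcal F$, Markov's inequality and averaging over messages give a single pair of deficit at most $C\delta$ with prior probability at least $e^{-m_0}/2$. Only finitely many subsets of $\mathcal F$ can arise in this way. The finite minimax theorem therefore gives a distribution on $D$-separated pairs that achieves this deficit, for each fixed member of $\mathcal F$, with probability at least $e^{-m_0}/2$.

Draw a list of $J=\lceil2e^{m_0}\log(1/\delta)\rceil$ pairs from this distribution. For any fixed $P$, with probability at least $1-\delta$, some listed pair has bracket in (2) at most $R^*+CK\delta$. Select the pair with the smallest empirical bracket on $\lceil\delta^{-2}\log(2J)\rceil$ samples. Hoeffding's maximal inequality bounds the expected selection loss by $2\delta$. Output the classifier associated with this pair. $\square$

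## 5 Transport Rays and a Lower Bound

Large entropy first yields random separated sets that short messages cannot predict. We then plant them on opposite sides of a decision boundary.

**Lemma 7 (Unpredictable Sets).** *Let $n\ge1$, $0<s\le\varepsilon$ and $H(s)\ge Cn(\varepsilon/s)^{12}$. There are numbers $p>0$ and $0<\rho\le\varepsilon/100$ with $p\rho^2\ge cs^2$, a set $V$ with $Q(V)\ge15/16$, and a prior on Borel sets $(S,S')$ at distance at least $\rho$, such that*

$$\mathbb E\int\min\{\mathbb P(x\in S\mid M),\mathbb P(x\in S'\mid M)\}\,d\lambda(x)\ge p\lambda(V)-(s/\varepsilon)^3\tag{9}$$

*for every measure $\lambda\le8Q$ and every message $M$ of length $n$.*

*Proof.* Draw $u$ uniformly from a maximal subset of $\mathcal L$ with pairwise $L^1(Q)$ distances above $s$. This subset has at least $e^{H(s)}$ members. Let $\xi(x,l)=1\{u(x)>l\}$, with $x\sim Q$ and $l$ uniform on $(s/64)\mathbb Z\cap[0,\varepsilon]$.

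Apply Lemma 4 with $m=n$ and $\zeta=c(s/\varepsilon)^6$. By hypothesis, singleton cells have total probability at most $1/4$. Some cell with at least two members therefore has $\iota_n\le2\zeta$. Condition on it from now on.

Two independent copies satisfy $\mathbb E\|u-u'\|_1\ge s/2$. The pointwise lower median $u_0$ is 1-Lipschitz, and $\mathbb E\|u-u_0\|_1\ge s/4$. Suppose the positive part of $u-u_0$ contributes at least $s/8$. The other case is identical, with thresholds below $u_0$.

Integrating tail probabilities gives

$$\sum_{\theta=1,2,4,\dots}\theta\,(\mathbb P\otimes Q)(u-u_0>\theta s/16)\ge1.$$

Since $\sum\theta^{-1/2}<4$, one of these probabilities is at least $2p$, where $p=\theta^{-3/2}/8$. Necessarily $\theta<16\varepsilon/s$. The set

$$E=\{x:\mathbb P(u(x)-u_0(x)>\theta s/16)\ge p\}$$

has $Q(E)\ge p$.

Round $u_0$ up to $l_1$ and $u_0+\theta s/16$ down to $l_2$ on the grid $(s/64)\mathbb Z$. Put $S_0=\{u>l_2\}$ and $S_0'=\{u\le l_1\}$. Each point of $E$ belongs to each of these sets with probability at least $p$. Because $u-u_0$ is 2-Lipschitz, their distance is at least $\theta s/64$.

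Apply Lemma 5 with $\eta=p$ and $t=1/(100\log(1/p))$. Then $\nu\le e^{0.01}Q$, so $V=\{d\nu/dQ\ge1/2\}$ has $Q(V)\ge15/16$. Define

$$S=\Psi^{-1}(S_0),\qquad S'=\Psi^{-1}(S_0'),\qquad\rho=t\theta s/64.$$

These sets are at distance at least $\rho$, and $\rho\le\varepsilon/100$. Moreover, $p\rho^2\ge cs^2\sqrt\theta/\log^2(8\theta^{3/2})\ge cs^2$.

The image of $\lambda|_V$ under $\Psi$ is concentrated on $E$ and bounded by $16Q/p$. There are at most $65\varepsilon/s$ grid levels in $[0,\varepsilon]$, and other levels give deterministic indicators. Conditioning on $M$ therefore changes the integral over $V$ in (9), in expectation, by at most

$$C\zeta\varepsilon/(sp)\le C\zeta(\varepsilon/s)^{5/2}\le(s/\varepsilon)^3.$$

Without conditioning, that integral is at least $p\lambda(V)$. $\square$

**Theorem 3 (Entropy Lower Bound).** *Suppose Assumption 1 holds, together with either of the following:*

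1. *Assumption 2 and $K\ge64$;*
2. *$Q$ is Gaussian with largest standard deviation $\sigma_1\ge10\varepsilon$.*

*Then $n_K(\delta)\ge c\delta^6H(C\varepsilon\sqrt\delta)$ for $0<\delta\le c$. In the first case, distributions with $R^*=0$ suffice.*

*Proof.* Put $s=C\varepsilon\sqrt\delta$, and suppose $1\le n\le c\delta^6H(s)$. Take the objects of Lemma 7, and set $h=\rho^2/(9D)$ and $L=D-h$.

*Case 1.* Condition $Q$ on each of the two witness sets and couple the results by Lemma 1 with exponent one. Then $\pi_t\le4Q$, and all segments have length at least $6D$. Kantorovich–Rubinstein duality [17] gives a 1-Lipschitz $F$ with $F(y)-F(x)=\|y-x\|$ on $\operatorname{supp}\pi$.

Draw $(x,y)\sim\pi$ and an independent uniform $t\in[0,1/2]$. Define the ray

$$\gamma(a)=x_t+a\frac{y-x}{\|y-x\|},\qquad0\le a\le3D.$$

It stays on the segment, so $F(\gamma(a))=F(\gamma(0))+a$. For each $a$, the law of $\gamma(a)$ is at most $2\int_0^1\pi_t\,dt\le8Q$. In particular, $\mathbb P(\gamma(0)\in V)\ge1/2$. By averaging over a constant added to $F$, we may arrange that

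$$W=\{F\in[0,h]+3D\mathbb Z\}\quad\text{satisfies}\quad\mathbb P(\gamma(0)\in W\cap V)\ge\frac h{6D}.$$

Given $(S,S')$, generate an example from a ray and a fair sign:

- If the sign is positive and $\gamma(0)\in W\cap S$, output $(\gamma(0),1)$.
- If the sign is negative and $\gamma(0)\in W\cap S'$, output $(\gamma(L),-1)$.
- Otherwise output $(\gamma(a),1)$, with $a\in[0,3D]$ uniform subject to $F(\gamma(a))\in(2D,5D/2)+3D\mathbb Z$.

The last set of values of $a$ has length $D/2$. Hence $P_X\le(4+4+48)Q$.

Negative points have $F\in[D-h,D]+3D\mathbb Z$, so they are more than $D$ from all points of the third kind. Suppose $z\in W\cap S$ were within $D$ of a negative point $\gamma(L)$. Comparing values of $F$ shows that $|F(z)-F(\gamma(0))|\le h$. Thus $\|z-\gamma(2L)\|\ge2L-h$, and the parallelogram law gives

$$\|z-\gamma(0)\|^2\le2D^2+2L^2-(2L-h)^2\le8Dh<\rho^2.\tag{10}$$

This contradicts $\gamma(0)\in S'$. By (2) and inner regularity, $R^*=0$.

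Now condition on the learner's randomness and on the rays, signs and values of $a$ used for its sample. These are independent of $(S,S')$. The sample is then determined by $n$ bits, which form a message $M$.

For a fresh ray, no classifier is robustly correct on both $(\gamma(0),1)$ and $(\gamma(L),-1)$. Let $\lambda$ be the law of $\gamma(0)$ restricted to $W$. By (9), the average excess risk is at least

$$\tfrac12\big[p\lambda(V)-(s/\varepsilon)^3\big]\ge c(s/\varepsilon)^2-(s/\varepsilon)^3>\delta.\tag{11}$$

Here we first take the constant in $s$ large and then take $\delta$ small.

*Case 2.* We keep $P_X=Q$ exactly. Center $Q$ and let $x^{(1)}$ be its widest principal coordinate, with direction $e_1$. Let $z_j$ be the points of a translate of $4D\mathbb Z$ that lie in $[-\sigma_1,\sigma_1]$. Put $W=\bigcup_j\{0\le x^{(1)}-z_j\le h\}$. Averaging over translates gives one with $Q(W\cap V)\ge ch/D$.

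Remove the bands $\{-2h<x^{(1)}-z_j<D+2h\}$ and label the remaining slabs alternately. Give each band point the label opposite to that of its nearer slab, with two kinds of exceptions. The points $x\in W\cap S$, and the points $x+Le_1$ with $x\in W\cap S'$, receive the label of their nearer slab.

Let $U$ be the set of nonexceptional band points. Outside $U$, oppositely labeled points are more than $D$ apart. For two exceptions in one band this is (10), and otherwise it follows from the first coordinate. Thus $R^*\le Q(U)$.

Match a point of $U$ at distance $a$ from its nearer slab with the point at depth $D-3a/2$ in that slab, on the same line parallel to $e_1$. The two points have opposite labels and are within $D$. This map is injective and has Jacobian $3/2$. All points involved have $|x^{(1)}|\le\sigma_1+3D$. In that region, a move of at most $D$ along $e_1$ multiplies the density by at least $e^{-8/25}>2/3$. Hence the image of $Q|_U$ is at most $Q$.

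Every classifier therefore has error at least $Q(U)$ on $U$ and the slabs together. Its excess risk is at least its error on the exceptions. The labels of $n$ fixed inputs form a message, so the same density comparison gives (11) with $\lambda=Q|_W$. $\square$

## 6 Gaussian Spectra

Let $Q=\mathcal N(0,\Sigma)$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$, and use principal coordinates. Define

$$N_\Sigma(s)=\#\Big\{\alpha\in\mathbb Z^d:\sum_j\alpha_j^2/\sigma_j^2\le s^{-2}\Big\}.$$

### 6.1 Lattice Counts and the Tail Threshold

**Lemma 8.** *For $0<s\le c\varepsilon$, $\ cN_\Sigma(Cs)\le H(s)\le N_\Sigma(s/4)^4\log(C\varepsilon/s)$.*

*Proof.* The Hermite coefficients of $u\in\mathcal L$ satisfy

$$\sum_{\alpha\in\mathbb N^d}\hat u_\alpha^2\sum_j\alpha_j/\sigma_j^2=\|\nabla u\|_2^2\le1.$$

Keeping the indices with $\sum_j\alpha_j/\sigma_j^2\le16/s^2$ leaves $L^2$ error at most $s/4$. Writing each $\alpha_j$ as a sum of four squares shows that there are at most $N_\Sigma(s/4)^4$ such indices. Cover the coefficient ball of radius $\varepsilon$ at scale $s/4$ and move the centers into $\mathcal L$. This proves the upper bound.

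For the lower bound, put $b=Cs$, $N=N_\Sigma(b)$ and $\phi_\alpha(x)=2\pi\sum_j\alpha_j\Phi(x^{(j)}/\sigma_j)$, where $\Phi$ is the normal distribution function. The functions $e^{i\phi_\alpha}$ are orthonormal. Sum over the $N$ counted indices, with independent standard normal coefficients:

$$\psi=N^{-1/2}\sum_\alpha(g_\alpha\cos\phi_\alpha+g'_\alpha\sin\phi_\alpha).$$

Each $\psi(x)$ is standard normal, and $\mathbb E\|\nabla\psi\|_2^2\le2\pi/b^2$. Bessel's inequality gives $\operatorname{Var}\langle u,\psi\rangle\le\|u\|_2^2/N$.

Let $P_t$ be the self-adjoint semigroup generated by $\Delta-\langle\Sigma^{-1}x,\nabla\rangle$. The Hermite expansion gives $\|\psi-P_t\psi\|_2^2\le t\|\nabla\psi\|_2^2$, and Mehler's formula gives $\|\nabla P_tf\|_\infty\le\|f\|_\infty/\sqrt{2t}$. Take $t=b^2/(200\pi)$ and $\mathcal U=\{P_tf:|f|\le1\}$. Then

$$\mathbb E\sup_{u\in\mathcal U}\langle u,\psi\rangle=\mathbb E\|P_t\psi\|_1\ge\sqrt{2/\pi}-0.1>0.6.$$

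For $s\le c\varepsilon$, we have $\sqrt t(1+\mathcal U)\subset\mathcal L$. Hence $\mathcal U$ has an internal net of size at most $e^{H(s)}$ and $L^1$ radius $2s/\sqrt t$. For large $C$ this radius is at most $1/50$, so the $L^2$ radius is at most $0.2$. The Gaussian maximal inequality now gives $0.6\le\sqrt{2H(s)/N}+0.2$. $\square$

**Corollary 1 (Spectral Characterization).** *Fix $K\ge1$ and suppose $\sigma_1\ge10\varepsilon$. With constants depending only on $K$, for $0<\delta\le c$,*

$$c\log N_\Sigma(C\varepsilon\sqrt\delta)\le\log n_K(\delta)\le C\log N_\Sigma(c\varepsilon\sqrt\delta).$$

*Proof.* Combine Lemma 8 with Theorems 2 and 3. In the upper bound, $N_\Sigma(c\varepsilon\sqrt\delta)\ge\delta^{-1/2}$ absorbs the polynomial factor. In the lower bound, it is absorbed by $n_K(\delta)\ge c\delta^{-2}$. The latter follows from the two-point test between labels independent of $X$ with $P(Y=1)=1/2\pm4\delta$. $\square$

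*Nearly Low Rank.* Let $\Sigma=\operatorname{diag}(I_r,\tau^2I_k)$, with $r\ge1$, $\tau\le1$, $\varepsilon\le1/10$ and $\delta\le c$. For $m=\lfloor\tau^2/s^2\rfloor$,

$$\binom km\le N_\Sigma(s)\le(1+2/s)^r(2k+1)^m.$$

With $K$ fixed, this gives two regimes:

$$\begin{aligned}\delta\ge C\tau^2/\varepsilon^2:&\quad n_K(\delta)\le(\varepsilon\delta)^{-Cr}&&\text{for every }k,\\ \delta\le c\tau^2/\varepsilon^2:&\quad n_K(\delta)=k^{\Theta(\tau^2/(\varepsilon^2\delta))}&&\text{for all sufficiently large }k.\end{aligned}$$

It also shows that Theorem 1 is sharp for $\tau\le c\varepsilon$. If deletion always cost at most $\delta/2$ in the second regime, learning on the principal block would give a sample bound independent of $k$.

*Power Laws.* Let $\sigma_j^2=j^{-a}$ for fixed $a>0$. For $s\le1$, put $J=\lfloor s^{-2/(1+a)}\rfloor$ and suppose $d\ge J$. Binary vectors on the first $J$ coordinates give $N_\Sigma(s)\ge2^J$. In the other direction,

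$$N_\Sigma(s)\le e^{J^{-a}s^{-2}}\prod_j\sum_{i\in\mathbb Z}e^{-(j/J)^ai^2}\le e^{C_aJ}.$$

Thus $\log n_K(\delta)\asymp(\varepsilon^2\delta)^{-1/(1+a)}$ for $\varepsilon\le1/10$, small $\delta$ and all sufficiently large $d$. This includes $a\le1$, where total energy diverges with $d$.

### 6.2 Unknown Covariance and Boundary Cases

So far the learner knows the principal directions. A bound on total energy suffices to remove that knowledge.

**Corollary 2 (Unknown Covariance).** *Let $0<\delta\le1/2$. Suppose the learner is given only $K,\varepsilon,\delta$ and bounds $T\ge\max\{\operatorname{tr}\Sigma,\varepsilon^2\}$ and $N\ge N_\Sigma(c\varepsilon\sqrt{\delta/K})$. Then $(NKT/(\varepsilon^2\delta))^C$ samples suffice for expected excess risk $\delta$, in every dimension.*

*Proof.* Scale so that $\varepsilon=1$. We reach excess risk $C\delta$. Put $h=\delta/K$, $r_0=1+KT/\delta$ and $\zeta=\delta h^2/(3r_0)$.

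The matrix $\Gamma=\mathbb EXX^\top$ satisfies $\Gamma\preceq K\Sigma$, and $\mathbb E\|X\|^4\le3KT^2$. By Chebyshev's inequality, $\lceil3KT^2/(\zeta^2\delta)\rceil$ samples estimate $\Gamma$ within $\zeta$ in operator norm with probability at least $1-\delta$. Work on this event.

Let $\Pi$ project onto the empirical eigenvectors with eigenvalue above $2\zeta$. The quadratic form of $\Gamma$ is at least $\zeta$ on unit vectors in its range and at most $3\zeta$ on those in its kernel. Its rank is therefore $q\le KT/\zeta$. The compression $\Sigma_\Pi$ of $\Sigma$ has spectrum in $[\zeta/K,T]$, and interlacing gives $N_{\Sigma_\Pi}\le N_\Sigma$.

Apply Theorem 1 with $\tau^2=\delta/K$. It gives a $D$-separated pair $(A,B)$ with bracket at most $R^*+C\delta$, lying in the range of a projection $\Pi_0$ of rank at most $r_0$. Since $\mathbb E\|\Pi_0(I-\Pi)X\|^2\le3r_0\zeta$, the vectors $\Pi_0X$ and $\Pi_0\Pi X$ are within $h$ with probability at least $1-\delta$. Pull back the $h$-neighborhoods of $A$ and $B$ to the range of $\Pi$, and trim by (5). This shows that the projected problem has optimal risk at most $R^*+C\delta$.

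If $q=0$, choose between the two constant classifiers. Otherwise take an operator-norm net of the possible matrices $\Sigma_\Pi$ at radius $\zeta/(2qK)$, and add that multiple of the identity to each member. The net has log-size at most $Cq^2\log(qKT/\zeta)$. It contains a matrix $\Sigma'$ with $\Sigma_\Pi\preceq\Sigma'\preceq(1+1/q)\Sigma_\Pi$. For this matrix,

$$\mathcal N(0,\Sigma_\Pi)\le2\,\mathcal N(0,\Sigma'),\qquad N_{\Sigma'}\big(c\sqrt{2\delta/K}\big)\le N.$$

Pool the lists from the proof of Theorem 2, with domination constant $2K$, over all net matrices obeying the last inequality. By Lemma 8, the pooled list has log-size polynomial in $NKT/\delta$. Select from it using fresh samples. $\square$

*Without a Witness.* Let $Q=\mathcal N(0,\tau^2I_d)$ with $\tau\ll\varepsilon$. By [12], one set in each $D$-separated pair has measure at most $e^{-\varepsilon^2/(2\tau^2)}$. A constant classifier is therefore optimal up to $K$ times this amount. Yet $H(C\varepsilon\sqrt\delta)$ grows with $d$ as soon as $\delta\ll\tau^2/\varepsilon^2$. The lower bound thus needs some width condition.

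*Without Log-Concavity.* Let $Q$ be uniform on the $2J$ points $he_i$ and $he_i+De_0$, $1\le i\le J$, where $e_0,\dots,e_J$ are orthonormal. For $Ch\le s\le\varepsilon$, we have $H(s)\le2\log(C\varepsilon/s)$. For each $i$, randomly retain either the first point with label $1$ or the second with label $-1$. Then $P_X\le2Q$ and $R^*=0$, but every unseen index has average error at least $1/2$. Hence $n_2(1/8)\ge J/2$, and the upper bound fails.

## 7 Discussion

Under the assumptions of Theorems 2 and 3, robust classification to accuracy $\delta$ costs as many samples as there are bits in a description of a Lipschitz function to accuracy of order $\varepsilon\sqrt\delta$, up to powers of $K/\delta$. In nearly low-rank Gaussian models, tail variance and energy play different roles. Variance sets the accuracy at which an informative tail begins to matter. Energy bounds the cost of finding the principal directions.

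The polynomial gap in (1) leaves sharp low-dimensional rates undetermined. For non-Gaussian $Q$, our learner must know $Q$, and our lower bound does not cover $K=1$. The learner searches an exponentially large list, so efficient attainment of these bounds remains open. The estimates (8) and (10) use the Euclidean inner product, and other attack norms may lead to a different scale.
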